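\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3.5cm,bottom=3cm,left=3cm,right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{\it Definition}[section]
\newtheorem{remark}{\it Remark}[section]
\newtheorem{example}{\it Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Convex Paths of Efficient Solutions in\\ Generalized Linear Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
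\noindent{\bf Abstract.} We prove that any two efficient solutions of a generalized linear vector optimization problem are joined by a broken line of efficient solutions along which all the criteria are convex functions of a common parameter. This property leads to a characterization of the Pareto fronts of linear problems. It also implies that, in the $\ell^1$ norm, any two points of a Pareto front are joined inside the front by a path of length at most five times its diameter, whatever the number of criteria. For convex problems in locally convex spaces we obtain convex paths in the closure of the efficient set, and we show that the closure cannot be omitted. The proof rests on Brouwer's theorem, and finding even two intermediate points that satisfy the convexity inequalities is PPAD-hard.
\end{quote}

\section{Introduction}

The Arrow--Barankin--Blackwell theorem \cite{ABB} says that the efficient set of a finite dimensional linear vector optimization problem consists of finitely many faces of the constraint set, and that any two of its points are joined by a broken line lying in it. Luan \cite{Luan}, using a representation theorem of Luan and Yen \cite{LuanYen}, extended the theorem to generalized polyhedral convex constraint sets in locally convex Hausdorff topological vector spaces. Piecewise linear versions can be found in \cite{YangYen,LuanPL,ZhengYang}.

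\medskip
The broken line in \cite[Theorem~3.3]{Luan} comes from the scheme of Podinovski and Nogin \cite{PN}: a weight vector moves along a segment, and one follows the solutions of the scalarized problems. Hieu \cite{Hieu} has recently used segments of weights in the same way for convex polynomial problems. For convex problems, contractibility of efficient sets was studied by Peleg \cite{Peleg} and Luc \cite{Luc}, and arcwise connectedness by Ginchev \cite{Ginchev}, among others. All these results are topological. They do not describe the values of the criteria on the way from one efficient solution to another. Already with three criteria, the path given by a segment of weights can oscillate arbitrarily often with a fixed amplitude (Example~\ref{ex:zigzag}).

\medskip
We therefore ask how well the criteria can be made to behave along an efficient broken line. Our answer is that \emph{all of them can be made convex at the same time} (Theorem~\ref{thm:main}). In particular, each criterion changes direction at most once, and it is never worse than on the straight segment between the two solutions. The answer is best possible, because every broken line with this property is the entire Pareto front of some linear problem (Theorem~\ref{thm:char}). It gives bounds on the length of efficient paths that do not depend on the numbers of variables and constraints, and two of these do not depend on the number of criteria either (Theorem~\ref{thm:length}). We know of no earlier bound of this kind for general problems with three or more criteria.

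\medskip
The closest earlier work that we know belongs to metric geometry. The injective hull, or tight span, of a finite metric space \cite{Isbell,Dress} is the Pareto front of the polyhedron $\{y\mid y_i+y_j\ge d_{ij}\ \forall i,j\}$, and the coordinate $y_i$ is the distance to the $i$-th point. Descombes and Lang \cite{DL} constructed geodesics in such spaces along which all distance functions are convex; see also Basso \cite{Basso}. For these particular fronts, our main theorem is thus a consequence of their work. We borrow their plan of first obtaining convexity on a grid and then refining the grid. Their construction is a contraction argument based on a nonexpansive retraction, and it produces paths that depend continuously on the endpoints. For a general front no such continuous choice exists (Example~\ref{ex:nocont}). We use Brouwer's theorem instead, and we derive the continuity of the limit path from the efficiency of its endpoints. Another relative is Liberman's lemma \cite{Liberman}, by which the height is convex along a geodesic on the graph of a convex function. Such a geodesic, however, need not stay in the efficient part of the graph.

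\medskip
Section 2 constructs convex paths of minimal points of a convex set and estimates their length. Section 3 applies these results to generalized linear vector optimization problems. Section 4 shows that convex paths encode fixed points, which yields the hardness result and two counterexamples.

\section{Convex Paths of Minimal Points}

We first prove an existence theorem for convex sets and refine it for polyhedra. We then bound the length of an arbitrary convex path.

\subsection{Existence}

Let $Z$ be a locally convex Hausdorff topological vector space and let $C\subset Z$ be a closed convex cone with $C\cap(-C)=\{0\}$. We write $y\le_C z$ if $z-y\in C$. For $A\subset Z$, the set of minimal points of $A$ in this order is denoted by $\Min(A|C)$. Put
$$C^*=\{w\in Z^*\mid \langle w,z\rangle\ge0\ \ \forall z\in C\}.$$
By the separation theorem, $y\le_Cz$ if and only if $\langle w,y\rangle\le\langle w,z\rangle$ for all $w\in C^*$. In particular, $C^*$ separates the points of $Z$.

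When $Z=\R^m$ and $C=\R^m_+$, we drop $C$ from the notation and the terminology. The symbol $\one$ denotes a vector of ones. A \emph{path} is a continuous map defined on a compact interval, which is $[0,1]$ unless stated otherwise.

\begin{definition}
A map $\gamma$ from a set $I\subset\R$ to $Z$ is \emph{$C$-convex} if
\begin{equation}\label{eq:convex}
\gamma(s)\le_C\frac{t-s}{t-r}\,\gamma(r)+\frac{s-r}{t-r}\,\gamma(t)\qquad\text{for all } r<s<t \text{ in } I.
\end{equation}
\end{definition}

Equivalently, $\langle w,\gamma(\cdot)\rangle$ is convex on $I$ for every $w\in C^*$. Hence, for a finite set $I=\{t_0<\dots<t_r\}$, the map $\gamma$ is $C$-convex if and only if
\begin{equation}\label{eq:kappa}
\kappa_i:=\frac{\gamma(t_{i+1})-\gamma(t_i)}{t_{i+1}-t_i}-\frac{\gamma(t_i)-\gamma(t_{i-1})}{t_i-t_{i-1}}\in C,\qquad i=1,\dots,r-1.
\end{equation}
In that case the piecewise affine interpolation of $\gamma$ is also $C$-convex.

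\begin{lemma}\label{lem:grid}
Let $Q\subset\R^m$ be compact and convex, let $y^0,y^n\in Q$, and let $n\ge2$. Then there are $y^1,\dots,y^{n-1}\in\cl\Min Q$ such that
$$2y^k\le y^{k-1}+y^{k+1},\qquad k=1,\dots,n-1.$$
\end{lemma}

\begin{proof}
Fix $\beta>0$. For $y\in Q$, let $\rho_\beta(y)$ be the minimizer on $Q$ of the strictly convex function
$$z\mapsto\sum_{j=1}^m e^{\beta(z_j-y_j)}.$$
The minimizer is unique, $Q$ is compact, and the function is jointly continuous in $(y,z)$. So $\rho_\beta:Q\to Q$ is continuous. The function is strictly increasing in every $z_j$, so $\rho_\beta(y)\in\Min Q$. Its value at $z=y$ is $m$, so each summand is at most $m$ at the minimizer. This gives
\begin{equation}\label{eq:almost}
\rho_\beta(y)\le y+\frac{\ln m}{\beta}\,\one .
\end{equation}

Keeping $y^0$ and $y^n$ fixed, consider the continuous self-map of $Q^{n-1}$ given by
$$(y^k)_{k=1}^{n-1}\longmapsto\Big(\rho_\beta\Big(\frac{y^{k-1}+y^{k+1}}2\Big)\Big)_{k=1}^{n-1}.$$
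By Brouwer's theorem it has a fixed point. The components of the fixed point lie in $\Min Q$, and by \eqref{eq:almost} they satisfy $2y^k\le y^{k-1}+y^{k+1}+2\beta^{-1}(\ln m)\one$. Any cluster point of these fixed points as $\beta\to\infty$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:general}
Let $A\subset Z$ be convex and let $a,b\in\Min(A|C)$. Suppose that the set $Q:=A\cap([a,b]-C)$ is compact. Then there is a $C$-convex path from $a$ to $b$ in $\cl\Min(A|C)$.
\end{theorem}

\begin{proof}
A point of $A$ lying below a point of $Q$ belongs to $Q$. Hence $\Min(Q|C)\subset\Min(A|C)$. The set $G:=\cl\Min(Q|C)$ is a compact subset of $Q$ containing $a$ and $b$. We shall construct the path in $G$.

\smallskip
\emph{Step 1: finitely many functionals.} Let $w_1,\dots,w_m\in C^*$ and put $\Phi=(w_1,\dots,w_m):Z\to\R^m$. We claim that
\begin{equation}\label{eq:lift}
\cl\Min\Phi(Q)\subset\Phi(G).
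\end{equation}
Let $p\in\Min\Phi(Q)$. The fibre $Q\cap\Phi^{-1}(p)$ is compact and $C$ is closed, so every chain in the fibre has a lower bound there. By Zorn's lemma the fibre has a minimal point $y$. If $z\in Q$ and $z\le_Cy$, then $\Phi(z)\le p$. Thus $\Phi(z)=p$, and so $z=y$. Therefore $y\in G$. Since $\Phi(G)$ is compact, \eqref{eq:lift} follows.

\smallskip
\emph{Step 2: rational parameters.} Put $I=[0,1]\cap\mathbb Q$. The maps $\gamma_0:I\to G$ with $\gamma_0(0)=a$ and $\gamma_0(1)=b$ form a compact space in the product topology. For each $w\in C^*$ and each triple $r<s<t$ in $I$, the scalar inequality obtained by applying $w$ to \eqref{eq:convex} defines a closed subset of this space.

Take finitely many of these inequalities. Let $\Phi$ be formed from the functionals occurring in them, and let $n\ge2$ be a common denominator of the parameters. Apply Lemma~\ref{lem:grid} to $\Phi(Q)$ with $y^0=\Phi(a)$ and $y^n=\Phi(b)$. By \eqref{eq:lift} we can choose $\gamma_0(k/n)\in G\cap\Phi^{-1}(y^k)$ for $0<k<n$. The chosen inequalities then hold, however $\gamma_0$ is defined off the grid. By the finite intersection property, there is a $C$-convex map $\gamma_0:I\to G$ with $\gamma_0(0)=a$ and $\gamma_0(1)=b$.

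\smallskip
\emph{Step 3: continuity.} For $w\in C^*$, the function $\langle w,\gamma_0(\cdot)\rangle$ is bounded and convex on $I$. Its restriction to $I\cap(0,1)$ is Lipschitz on compact subintervals of $(0,1)$ and monotone near each end. So this restriction extends to a continuous convex function $h_w$ on $[0,1]$. Applying \eqref{eq:convex} with $r=0$ and $t=1$, we get
\begin{equation}\label{eq:ends}
h_w(0)\le\langle w,a\rangle,\qquad h_w(1)\le\langle w,b\rangle .
\end{equation}
The map $e:G\to\R^{C^*}$, $e(y)=(\langle w,y\rangle)_{w\in C^*}$, is continuous and injective. As $G$ is compact, $e$ is a homeomorphism onto a closed set. The continuous map $h=(h_w)_{w\in C^*}$ sends $I\cap(0,1)$ into $e(G)$, hence it sends all of $[0,1]$ into $e(G)$. Therefore $\gamma:=e^{-1}\circ h$ is a $C$-convex path in $G$.

By \eqref{eq:ends}, $\gamma(0)\le_Ca$ and $\gamma(1)\le_Cb$. Since $G\subset A$ and the points $a,b$ are minimal in $A$, we conclude that $\gamma(0)=a$ and $\gamma(1)=b$.
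\end{proof}

\begin{remark}\label{rem:compact}
The set $[a,b]-C$ is closed, so $Q$ is compact whenever $A$ is compact. It is also compact whenever $Z$ is finite dimensional and $A$ is closed. Indeed, otherwise the closed convex set $Q$ would contain a ray $a+\R_+d$ with $d\neq0$. Then $d\in-C$, which contradicts the minimality of $a$.
\end{remark}

The closure in Theorem~\ref{thm:general} is needed in general (Example~\ref{ex:closure}). For a polyhedron it can be dropped, and the path can be taken to be a broken line.

\begin{proposition}\label{prop:poly}
Let $Z=\R^m$, let $P\subset\R^m$ be a convex polyhedron, and let $a,b\in\Min(P|C)$. Then $a$ and $b$ are joined in $\Min(P|C)$ by a piecewise affine $C$-convex path. The number of its pieces is at most the number of maximal faces of $P$ contained in $\Min(P|C)$.
\end{proposition}

\begin{proof}
For $y\in P$, the cone $T(y)=\R_+(P-y)$ of feasible directions is determined by the constraints active at $y$, and
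\begin{equation}\label{eq:tangent}
y\in\Min(P|C)\iff T(y)\cap(-C)=\{0\}.
\end{equation}
If $y'$ lies in the smallest face containing $y$, then $T(y')\subset T(y)$. Hence $\Min(P|C)$ is the union of the finite family $\mathcal F$ of the maximal faces that it contains. In particular it is closed. By Theorem~\ref{thm:general} and Remark~\ref{rem:compact}, it contains a $C$-convex path $\gamma$ from $a$ to $b$.

Put $t_0=0$, and suppose that $t_{i-1}<1$ has been defined. Some $F_i\in\mathcal F$ contains $\gamma(s)$ for a sequence of parameters $s$ decreasing strictly to $t_{i-1}$. Then $\gamma(t_{i-1})\in F_i$, and $t_i:=\max\gamma^{-1}(F_i)$ is larger than $t_{i-1}$. The faces $F_i$ are distinct because the numbers $t_i$ are. So $t_r=1$ for some $r\le|\mathcal F|$. The piecewise affine interpolation of $\gamma$ at $t_0,\dots,t_r$ is $C$-convex, and its $i$-th piece lies in $F_i$.
\end{proof}

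\subsection{Length}

The length of a convex path is controlled by three of its points.

\begin{proposition}\label{prop:length}
Suppose that $Z$ is normed and that $w\in Z^*$ satisfies $\|z\|\le\langle w,z\rangle$ for all $z\in C$. Then the length $L(\gamma)$ of any $C$-convex path $\gamma$ from $a$ to $b$ satisfies
$$L(\gamma)\le\|a-b\|+4\Big\langle w,\ \frac{a+b}2-\gamma\Big(\frac12\Big)\Big\rangle .$$
\end{proposition}

\begin{proof}
It suffices to bound the length of the interpolation $\sigma$ of $\gamma$ at the points of an arbitrary partition $0=t_0<\dots<t_r=1$ containing $1/2$. Let $\kappa_i\in C$ be as in \eqref{eq:kappa}, and put $g(s,t)=\min\{s,t\}-st$. Then
\begin{equation}\label{eq:green}
\sigma(t)=(1-t)a+tb-\sum_{i=1}^{r-1}g(t_i,t)\,\kappa_i ,
\end{equation}
because both sides have the same end values and the same jumps of the derivative. The total variation of $g(s,\cdot)$ is
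$$2s(1-s)\le2\min\{s,1-s\}=4g(s,1/2).$$
Consequently,
$$L(\sigma)\le\|a-b\|+4\sum_{i=1}^{r-1} g(t_i,1/2)\,\langle w,\kappa_i\rangle .$$
By \eqref{eq:green} at $t=1/2$, the last sum equals $\langle w,(a+b)/2-\gamma(1/2)\rangle$.
\end{proof}

From now on, lengths and diameters in $\R^m$ refer to the norm $\|y\|_1=\sum_j|y_j|$, unless another norm is named.

\begin{corollary}\label{cor:five}
The length of a convex path in $\R^m$ is at most five times the diameter of its image. Hence, for a closed convex set $A\subset\R^m$, any two points of $\Min A$ are joined in $\cl\Min A$ by a path of length at most $5\diam\Min A$.
\end{corollary}

\begin{proof}
Take $w=\one$ in Proposition~\ref{prop:length}. This gives
$$L(\gamma)\le\|a-b\|_1+2\|a-\gamma(1/2)\|_1+2\|b-\gamma(1/2)\|_1 .$$
The second assertion now follows from Theorem~\ref{thm:general} and Remark~\ref{rem:compact}.
\end{proof}

\section{Efficient Solutions}

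As in \cite{Luan}, we study the problem
$${\rm (VLP)}\qquad\quad {\min}_K\{Mx\mid x\in D\}.$$
Here $M:X\to Y$ is a continuous linear map of locally convex Hausdorff topological vector spaces. The set $D\subset X$ is a generalized polyhedral convex set, that is, the intersection of a closed affine subspace with finitely many closed half-spaces. The ordering cone is
$$K=\{y\in Y\mid\langle y_j^*,y\rangle\le0,\ j=1,\dots,q\},\qquad y_j^*\in Y^*\setminus\{0\}.$$
The set $E$ of \emph{efficient solutions} consists of those $u\in D$ for which $Mu-M(D)$ does not meet $K\setminus(-K)$. The set $E^w$ of \emph{weakly efficient solutions} is defined in the same way with ${\rm int}\,K$ in place of $K\setminus(-K)$.

We call the functions $f_j(x)=-\langle y^*_j,Mx\rangle$ the \emph{criteria}, and we put $f=(f_1,\dots,f_q)$. By \cite[Proposition~2.1]{Luan}, a linear image of $D$ in a finite dimensional space is a convex polyhedron. This applies to $P:=f(D)\subset\R^q$. The relation $Mu-Mx\in K\setminus(-K)$ means that $f(x)\le f(u)$ and $f(x)\ne f(u)$. Therefore
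\begin{equation}\label{eq:E}
E=\{u\in D\mid f(u)\in\Min P\}.
\end{equation}
The set $f(E)=\Min P$ is the \emph{Pareto front} of (VLP).

\begin{theorem}\label{thm:main}
For any $u,v\in E$ there is a piecewise affine path $x:[0,1]\to E$ from $u$ to $v$ such that $t\mapsto f_j(x(t))$ is convex for every $j=1,\dots,q$. Equivalently, there are numbers $0=t_0<\dots<t_r=1$ and points $u=u_0,u_1,\dots,u_r=v$ such that all the segments $[u_{i-1},u_i]$ lie in $E$ and
\begin{equation}\label{eq:bend}
\frac{Mu_{i+1}-Mu_i}{t_{i+1}-t_i}-\frac{Mu_i-Mu_{i-1}}{t_i-t_{i-1}}\in K,\qquad i=1,\dots,r-1.
\end{equation}
One can take $r$ to be at most the number of maximal faces of $P$ contained in $f(E)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:poly} with $C=\R^q_+$, $a=f(u)$ and $b=f(v)$. Let $\gamma$ be the resulting path, with nodes $t_0,\dots,t_r$. Choose $u_i\in D$ with $f(u_i)=\gamma(t_i)$, taking $u_0=u$ and $u_r=v$. Let $x$ be the piecewise affine path with $x(t_i)=u_i$. It lies in $D$, and $f\circ x=\gamma$. By \eqref{eq:E} it lies in $E$. Finally, \eqref{eq:bend} is a restatement of \eqref{eq:kappa}.
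\end{proof}

\begin{remark}
Let $\psi:Y\to\R$ be any convex function that is nondecreasing with respect to $K$. Then $t\mapsto\psi(Mx(t))$ is convex. So the objective functions of all convex monotone scalarizations of (VLP) are convex along one and the same efficient path.
\end{remark}

The weakly efficient case follows by a change of cone.

\begin{theorem}
Any two points of $E^w$ are joined by a piecewise affine path in $E^w$ along which all the criteria are convex.
\end{theorem}

\begin{proof}
By \cite[Proposition~2.2]{Luan}, ${\rm int}\,K$ is given by the strict inequalities $\langle y_j^*,y\rangle<0$. Thus $u\in D$ belongs to $E^w$ if and only if the cone $T(f(u))$ of feasible directions of $P$ does not meet $-{\rm int}\,\R^q_+$.

There are only finitely many cones $T(y)$ with $y\in P$. For each one that meets $-{\rm int}\,\R^q_+$, choose a vector in $(-T(y))\cap{\rm int}\,\R^q_+$. Let $C$ be the convex cone generated by $0$ and the chosen vectors. It is closed, and $C\setminus\{0\}\subset{\rm int}\,\R^q_+$. By \eqref{eq:tangent},
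$$E^w=\{u\in D\mid f(u)\in\Min(P|C)\}.$$
Apply Proposition~\ref{prop:poly} with this cone, and lift the path as in the previous proof. A $C$-convex path has convex coordinates because $C\subset\R^q_+$.
\end{proof}

\textit{Can one require more of the connecting path than convexity?} The following converse shows that one cannot. Call $N\subset\R^q$ an \emph{antichain} if $N=\Min N$.

\begin{theorem}\label{thm:char}
A nonempty set $N\subset\R^q$ is the Pareto front of some problem {\rm (VLP)} if and only if the following conditions hold:
\begin{description}
\item{\rm (a)} $N$ is an antichain and a finite union of convex polyhedra;
\item{\rm (b)} any two points of $N$ are joined by a convex path in $N$.
\end{description}
In particular, if the image of a piecewise affine convex path is an antichain, then this image is itself a Pareto front.
\end{theorem}

\begin{proof}
{\it Necessity:} This follows from Proposition~\ref{prop:poly} and the first paragraph of its proof.

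{\it Sufficiency:} By (b), every convex combination of two points of $N$ lies above a point of $N$. So $D:=N+\R^q_+$ is convex. By (a), $D$ is a finite union of polyhedra. It is therefore the closed convex hull of these polyhedra, which is a polyhedron by \cite[Theorem~19.6]{Rock}. Since $N$ is an antichain, $\Min D=N$. It remains to take the coordinates as criteria.
\end{proof}

We turn to the length of efficient paths. For $u,v\in E$, put $\bar x=(u+v)/2$ and
\begin{equation}\label{eq:delta}
\delta(u,v)=\max\Big\{\sum_{j=1}^q\big(f_j(\bar x)-f_j(x)\big)\ \Big|\ x\in D,\ f(x)\le f(\bar x)\Big\}.
\end{equation}
This is the value of the usual linear program for testing the efficiency of $\bar x$; see \cite{EK}. The maximum exists by Remark~\ref{rem:compact}.

\begin{theorem}\label{thm:length}
Let $q\ge2$, let $x$ be a path as in Theorem~\ref{thm:main}, and let $L$ be the length of $f\circ x$. Then:
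\begin{description}
\item{\rm (a)} $L\le\|f(u)-f(v)\|_1+4\,\delta(u,v)$;
\item{\rm (b)} $L\le5\diam f(E)$;
\item{\rm (c)} the path splits into at most $q-1$ parts, on each of which every criterion is monotone;
\item{\rm (d)} if $f(E)\subset[0,1]^q$, then $L\le2q-2$.
\end{description}
\end{theorem}

\begin{proof}
The point $x(1/2)$ is feasible in \eqref{eq:delta}, so (a) follows from Proposition~\ref{prop:length} with $w=\one$. Assertion (b) follows from Corollary~\ref{cor:five}.

If $f(u)=f(v)$, then $f(x(t))\le f(u)$ for all $t$, so $f\circ x$ is constant. Suppose that $f(u)\neq f(v)$, and let $d$ be the initial velocity of $f\circ x$. If $d=0$, convexity gives $f(u)\le f(v)$, contrary to $v\in E$. If $d\le0$ and $d\ne0$, then $u\notin E$. So $d$ has a positive coordinate, and the corresponding criterion increases strictly along the whole path. Reversing the path, we find another criterion that decreases strictly along the whole path. Each of the remaining $q-2$ criteria changes direction at most once. This proves (c). Under the assumption of (d), it gives $L\le1+1+2(q-2)$.
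\end{proof}

\begin{example}
Let $h_1,\dots,h_{q-2}$ be piecewise affine convex functions on $[0,1]$. By Theorem~\ref{thm:char}, the arc
$$N=\{(t,\,1-t,\,h_1(t),\dots,h_{q-2}(t))\mid0\le t\le1\}$$
is a Pareto front. Any path in $N$ between its endpoints covers all of $N$.

The choice $h_j(t)=|t-j/(q-1)|$ shows that (c) is sharp. The choice $h_j(t)=|2t-1|$ shows that (d) is sharp.

Now let $q=3$ and $0<\varepsilon<1/2$. Let $h_1$ interpolate the values $h_1(0)=h_1(1)=\mu>0$ and $h_1(\varepsilon)=0$. For the endpoints of $N$ we have $\|f(u)-f(v)\|_1=2$, $L=2+2\mu$, and $\delta(u,v)=\mu/(2-2\varepsilon)$. So the factor $4$ in (a) cannot be lowered, and $L$ is not bounded by any multiple of $\|f(u)-f(v)\|_1$.

We do not know the best constant in (b). For the Euclidean length and diameter, (b) gives the factor $5\sqrt q$, and the order $\sqrt q$ is correct. To see this, take $h_j(t)=\max\{0,1-2^jt\}$. The Euclidean diameter of $N$ is at most $\sqrt q$. Its Euclidean length is at least $(q-2)/2$, because $h_j$ drops by $1/2$ on $[2^{-j-1},2^{-j}]$.
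\end{example}

\textit{Could such bounds be obtained from a segment of weights, as in the proof of} \cite[Theorem~3.3]{Luan}? The next example shows that they could not.

\begin{example}\label{ex:zigzag}
Use coordinates $(s,z,h)$ in $\R^3$, and put $p_k=(k/n,(-1)^k,k^2/n^2)$ for $k=0,\dots,n$. Let $D$ be the convex hull of these points and of the four points $(-1,\pm1,0)$, $(2,\pm1,3)$. Take the criteria
$$f_1=h+s+z,\qquad f_2=h+s-z,\qquad f_3=h-3s .$$
For $0\le\tau\le1$, the functional
$$\xi_\tau=h-2\tau s=\frac{3-2\tau}8(f_1+f_2)+\frac{1+2\tau}4f_3$$
has positive weights. The minimizers of $\xi_0$ form the triangular facet spanned by $p_0$ and $(-1,\pm1,0)$. Those of $\xi_1$ form the triangular facet spanned by $p_n$ and $(2,\pm1,3)$. Choose $u$ and $v$ in the relative interiors of these two facets. Their weights are then unique up to positive factors, so the scheme must use the functionals $\xi_\tau$.

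For $0<\tau<1$, the four additional points are not minimizers, since $2\tau>\xi_\tau(p_0)$ and $3-4\tau>\xi_\tau(p_n)$. Moreover, $\xi_\tau(p_k)=(k/n-\tau)^2-\tau^2$. Hence the union of the solution sets consists of the two triangles and the broken line $p_0p_1\dots p_n$. Along this line $f_1-f_2=2z$ has variation $4n$, so the scheme gives $L\ge4n$. On the other hand, the ranges of $f_1,f_2,f_3$ on $D$ have lengths at most $8,8,12$. So the path of Theorem~\ref{thm:main} has $L\le56$ for every $n$.

If we keep only the points $p_k$ and use the two criteria $h+s$ and $h-3s$, then $E$ is the broken line $p_0p_1\dots p_n$ itself. This is why lengths have to be measured in the space of criteria.
\end{example}

Theorem~\ref{thm:main} does not extend from two efficient solutions to three.

\begin{example}
Let $e_1,e_2,e_3$ be the unit vectors of $\R^3$. Put $a^i=\one-2e_i$ and $N=\bigcup_{i=1}^3[0,a^i]$. Up to a permutation of the coordinates, any two of the three segments form the curve $(t,-t,|t|)$, $|t|\le1$. By Theorem~\ref{thm:char}, $N$ is a Pareto front.

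Suppose that a map $g:\conv\{e_1,e_2,e_3\}\to N$ has convex coordinates and satisfies $g(e_i)=a^i$. Put $m_{ij}=(e_i+e_j)/2$ for $i\neq j$. Every nonzero point of $N$ has two positive coordinates, while $(a^i+a^j)/2$ has only one. Hence $g(m_{ij})=0$. Now consider the point
$$p=\frac{m_{12}+m_{13}}2=\frac{e_1+m_{23}}2 .$$
The first expression gives $g(p)\le0$, and so $g(p)=0$. The second gives $g_1(p)\le-1/2$. Thus no such $g$ exists.
\end{example}

\section{Convex Paths and Fixed Points}

The proof of connectedness by line segments needs only linear programming. \textit{Is a fixed point argument really needed for Theorem~\ref{thm:main}?} We show that convex efficient paths solve hard fixed point problems. We shall use twice the elementary fact that $\Min S=\Min S'$ whenever $S\subset S'\subset S+\R^d_+$.

\begin{lemma}\label{lem:layers}
Let $S_0,\dots,S_3\subset\R^d$ be nonempty compact sets such that each $S_i+\R^d_+$ is convex and
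\begin{equation}\label{eq:layers}
S_0+S_2\subset2S_1+\R^d_+,\qquad S_1+S_3\subset2S_2+\R^d_+ .
\end{equation}
Put $Q=\conv\bigcup_{i=0}^3\big(\{(i,-i)\}\times S_i\big)\subset\R^{d+2}$. Then, for $i=0,\dots,3$, one has $(i,-i,y)\in\Min Q$ if and only if $y\in\Min S_i$.
\end{lemma}

\begin{proof}
Points of $Q$ with different first coordinates are incomparable. So it is enough to show that $(i,-i,y)\in Q$ implies $y\in S_i+\R^d_+$.

For $w\in\R^d_+$, put $\sigma(k)=\min\{\langle w,z\rangle\mid z\in S_k\}$. By \eqref{eq:layers}, $\sigma$ is convex on $\{0,1,2,3\}$. If $(i,-i,y)\in Q$, there are $\lambda_k\ge0$ with $\sum_k\lambda_k=1$, $\sum_kk\lambda_k=i$ and $y\in\sum_k\lambda_k\conv S_k$. Jensen's inequality gives
$$\langle w,y\rangle\ge\sum_k\lambda_k\sigma(k)\ge\sigma(i).$$
Since $S_i+\R^d_+$ is closed and convex, it contains $y$ by the separation theorem.
\end{proof}

For a number or a vector $x$, write $\hat x=(x,-x)$. Note that $\hat x\le\hat z$ holds only if $x=z$. Fix an $n\times n$ matrix $H$ and a polytope $\Gamma\subset\R^n$. For $c\in\Gamma$, define a self-map of $[0,1]^n$ by
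$$\Theta_c(x)=\min\{\one,\max\{0,Hx+c\}\},$$
where maxima and minima are taken coordinatewise. The map
$$\varphi(x,c)=\big(\max\{0,Hx+c\},\ \max\{-\one,-Hx-c\}\big)\in\R^{2n}$$
has piecewise affine convex coordinates. Considering separately the cases where $(Hx+c)_j$ is below $0$, in $[0,1]$, or above $1$, we see that
\begin{equation}\label{eq:clip}
\hat z\le\varphi(x,c)\iff z=\Theta_c(x)\qquad(x,z\in[0,1]^n).
\end{equation}
Choose $R$ with $R\ge5+4\|Hx+c\|_\infty$ for all $x\in[0,1]^n$ and $c\in\Gamma$. Define subsets of $\R^{2n}\times\R^{2n}\times\R^{2n}$ by
\begin{equation}\label{eq:S}
\begin{aligned}
S_0&=\{(\hat c,\ 0,\ R\one)\},&\qquad S_1&=\{(\hat c,\ \hat x,\ 2\varphi(x,c))\},\\
S_2&=\{(\hat c,\ 2\hat z,\ \hat z)\},& S_3&=\{(\hat c,\ R\one,\ 0)\},
\end{aligned}
\end{equation}
where $c$ runs over $\Gamma$ and $x,z$ run over $[0,1]^n$. These sets are compact, and the sets $S_i+\R^{6n}_+$ are convex. To check \eqref{eq:layers}, let $c,c'\in\Gamma$ and $c''=(c+c')/2$. Then
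\begin{align*}
(\hat c,0,R\one)+(\hat c',2\hat z,\hat z)&\ge2\,(\hat c'',\hat z,2\varphi(z,c'')),\\
(\hat c,\hat x,2\varphi(x,c))+(\hat c',R\one,0)&\ge2\,(\hat c'',2\hat z,\hat z)\qquad\text{for } z=\Theta_c(x).
\end{align*}
Let $Q$ be the set given by Lemma~\ref{lem:layers}. It is a polytope, because each $S_i$ is a finite union of polytopes. Since $S_0$ and $S_3$ are antichains, the points
$$a_c=(0,0,\hat c,0,R\one),\qquad b_c=(3,-3,\hat c,R\one,0)$$
belong to $\Min Q$.

\begin{proposition}\label{prop:fixed}
Let $I$ be $\{0,1,2,3\}$ or $[0,3]$, and let $\gamma:I\to\Min Q$ be a convex map with $\gamma(0)=a_c$ and $\gamma(3)=b_c$. Then $\gamma$ has the form $\gamma(t)=(t,-t,\hat c,\alpha(t),\beta(t))$, and there is a fixed point $x$ of $\Theta_c$ such that
$$\alpha(t)=t\,\hat x\quad\text{for } t\le2,\qquad\beta(t)=(3-t)\,\hat x\quad\text{for } t\ge2 .$$
\end{proposition}

\begin{proof}
On $Q$, the first $2+2n$ coordinates come in pairs with sum zero. Along $\gamma$ they are therefore both convex and concave, hence affine. This gives the stated form of $\gamma$.

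By Lemma~\ref{lem:layers}, there are $x,z\in[0,1]^n$ with
$$\alpha(1)=\hat x,\qquad\beta(1)=2\varphi(x,c),\qquad\alpha(2)=2\hat z,\qquad\beta(2)=\hat z .$$
The inequality $2\alpha(1)\le\alpha(0)+\alpha(2)$ reads $\hat x\le\hat z$, so $x=z$. The inequality $2\beta(2)\le\beta(1)+\beta(3)$ reads $\hat z\le\varphi(x,c)$. By \eqref{eq:clip}, $x=\Theta_c(x)$.

The convex map $\alpha$ agrees with $t\hat x$ at $t=0,1,2$, hence for all $t\le2$. For $t\ge2$, convexity gives $\beta(t)\le(3-t)\hat x$. The two halves of the last block of coordinates have a nonnegative sum on every $S_i$; for $S_1$ this follows from \eqref{eq:clip}. The same is then true on $Q$, which forces $\beta(t)=(3-t)\hat x$.
\end{proof}

Thus every interior point of every convex path from $a_c$ to $b_c$ in $\Min Q$ reveals a fixed point of $\Theta_c$.

Consider now the following search problem. The input is a finite dimensional problem (VLP) with $K=\R^q_+$, given by rational inequalities and criteria, together with rational points $u,v\in E$. One has to find $u_1,u_2\in E$ with
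\begin{equation}\label{eq:chain}
2f(u_1)\le f(u)+f(u_2),\qquad2f(u_2)\le f(u_1)+f(v).
\end{equation}
By Theorem~\ref{thm:main}, the pair $x(1/3),x(2/3)$ is a solution. Since $E$ is a union of faces of $D$ and \eqref{eq:chain} is linear, there is also a rational solution of polynomial size. The analogous problem with one intermediate point is solved by the linear program \eqref{eq:delta}.

\begin{theorem}
The problem of finding $u_1,u_2\in E$ that satisfy \eqref{eq:chain} is PPAD-hard.
\end{theorem}

\begin{proof}
Finding a Nash equilibrium of a rational bimatrix game $(A_1,A_2)$ is PPAD-complete \cite{CDT}. We may assume that all payoffs are positive. We first apply the standard symmetrization of the game. Put
$$U=\begin{pmatrix}0&A_1\\A_2^{\top}&0\end{pmatrix},$$
and let $n$ be the order of $U$. Choose an integer $\nu$ such that all entries of $V=\nu\one\one^\top-U$ are at least $2$. Take $H=I_n-V$, $c=\one$ and $\Gamma=\{c\}$.

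Let $x$ be a fixed point of $\Theta_c$. If $x_j=1$, then $(Hx+c)_j=2-(Vx)_j\le0$, which is impossible. So all coordinates of $x$ are less than $1$. The fixed point equation then gives $Vx\ge\one$, with equality in the coordinates where $x_j>0$. Hence $x\ne0$, and $x$ is supported on the coordinates where $Ux$ is largest. Write $x=(x',x'')$, so that $Ux=(A_1x'',A_2^\top x')$. If $x'=0$, then $Ux$ is positive on the first block and zero on the support of $x$, a contradiction. In the same way $x''\neq0$. After normalization, $x'$ and $x''$ are best responses to each other, so they form a Nash equilibrium.

It remains to present $\Min Q$ as the front of a problem of polynomial size. We use the disjunctive formulation of Balas \cite{Balas}. Let $D$ consist of all $(\lambda,x,z,p)\in\R^4_+\times\R^n\times\R^n\times\R^{2n}$ such that
$$\sum_{i=0}^3\lambda_i=1,\qquad0\le x\le\lambda_1\one,\qquad0\le z\le\lambda_2\one,$$
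$$p\ge(0,-\lambda_1\one),\qquad p\ge(Hx+\lambda_1c,\ -Hx-\lambda_1c).$$
With $t=\lambda_1+2\lambda_2+3\lambda_3$, define
$$f(\lambda,x,z,p)=\Big(t,\ -t,\ \sum_{i=0}^3\lambda_i\hat c,\ \ \hat x+2\hat z+\lambda_3R\one,\ \ 2p+\hat z+\lambda_0R\one\Big).$$
Taking $\lambda_i=1$ shows that $f(D)$ contains $\{(i,-i)\}\times S_i$, so $Q\subset f(D)$. Conversely, $f(\lambda,x,z,p)$ lies above a convex combination, with weights $\lambda_i$, of points of these four sets. Indeed, use $x/\lambda_1$ and $z/\lambda_2$ in \eqref{eq:S} when the denominators are nonzero. If $\lambda_1=0$, then $x=0$ and $p\ge0$; if $\lambda_2=0$, then $z=0$. Hence $\Min f(D)=\Min Q$.

Let $u$ be the point with $\lambda_0=1$ and $v$ the point with $\lambda_3=1$, all other variables being zero. Then $f(u)=a_c$ and $f(v)=b_c$. By Proposition~\ref{prop:fixed}, any solution of \eqref{eq:chain} yields a fixed point of $\Theta_c$, and thus a Nash equilibrium.
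\end{proof}

In injective hulls of finite metric spaces, the convex paths of \cite{DL} depend continuously on their endpoints. This cannot be achieved for general linear problems.

\begin{example}\label{ex:nocont}
Take $n=1$, $H=2$ and $\Gamma=[-2,1]$, so that $Q$ is a polytope in $\R^8$. The fixed points of $\Theta_c$ are $0$ for $c\le0$, $1$ for $c\ge-1$, and $-c$ for $-1\le c\le0$. Suppose that convex paths $\gamma_c:[0,3]\to\Min Q$ from $a_c$ to $b_c$ could be chosen with $\gamma_c(1)$ continuous in $c$. Proposition~\ref{prop:fixed} would give a continuous choice $x(c)$ of a fixed point. Since $x(c)=0$ for $c<-1$ and $x(c)=1$ for $c>0$, we would have $x(-1)=0$ and $x(0)=1$. On $(-1,0)$ the function $x(c)$ must follow one of the three branches $0$, $1$, $-c$. None of them has these two limits.
\end{example}

The same lemma shows that the closure in Theorem~\ref{thm:general} is needed even in finite dimensions.

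\begin{example}\label{ex:closure}
Let $G\subset[-1,1]^3$ be the convex hull of the two arcs
$$\{(s,s^2,1)\mid-1\le s\le0\}\qquad\text{and}\qquad\{(s,s^2,-1)\mid0\le s\le1\}.$$
In $\R^3\times\R^4$, put $S_0=\{(0;\,5\cdot\one)\}$, $S_3=\{(5\cdot\one;\,0)\}$, and
\begin{align*}
S_1&=\{(\hat x_1,\,x_2;\ 2\hat x_1,\,2x_2,\,2x_3)\mid x\in G\},\\
S_2&=\{(2\hat z_3,\,2z_3^2;\ \hat z_1,\,z_2,\,z_3)\mid z\in G\}.
\end{align*}
These sets are compact, and the sets $S_i+\R^7_+$ are convex. For the first inclusion in \eqref{eq:layers}, given $z\in G$, choose $x\in G$ with $(x_1,x_2)=(z_3,z_3^2)$. For the second, given $x\in G$, choose $z=x$. Let $Q\subset\R^9$ be the compact convex set of Lemma~\ref{lem:layers}, and let $a,b\in\Min Q$ be its points with first coordinates $0$ and $3$.

Suppose that $\gamma:[0,3]\to\Min Q$ is a convex path from $a$ to $b$. As before, the first coordinate of $\gamma(t)$ is $t$. So $\gamma(1)$ and $\gamma(2)$ come from minimal points of $S_1$ and $S_2$, given by some $x,z\in G$. The inequalities $2\gamma(1)\le\gamma(0)+\gamma(2)$ and $2\gamma(2)\le\gamma(1)+\gamma(3)$ yield
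$$x_1=z_3,\qquad x_2\le z_3^2,\qquad z_1=x_1,\qquad z_2\le x_2,\qquad z_3\le x_3 .$$
Put $s=x_1$. Since $z_1^2\le z_2$ on $G$, we get $x_2=s^2$ and $z=(s,s^2,s)$. If $s\ne0$, the strict convexity of the parabola shows that the only point of $G$ over $(s,s^2)$ has third coordinate $-{\rm sign}\,s$, which differs from $s$. Hence $s=0$, and $x=(0,0,x_3)$ with $x_3\ge0$. But then the point of $S_1$ given by $(0,0,-1)\in G$ dominates the one given by $x$, a contradiction. Thus no convex path joins $a$ and $b$ in $\Min Q$.
\end{example}

\end{document}
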